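# Superresolution in the Markov Moment Problem: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a linear combination of integrable weight functions on a finite measure space, with $g\ne0$ a.e., and let $\bar x$ be the characteristic function of $\{g>0\}$. Lewis proved that measurable functions with values in $[0,1]$ converge to $\bar x$ in $L_1$ whenever their moments converge to those of $\bar x$. When the measure of $\{|g|\le\delta\}$ is $O(\delta)$, he also obtained a square-root error bound with a sharp constant. We give a short proof of both assertions, with the same constant. It uses no compactness, convex duality or optimization: the square root and the constant come from the symmetry of a double integral.

## 1. INTRODUCTION

In the Markov moment problem, a function $\bar x$ with values in $[0,1]$ is observed through finitely many integrals $\int a_i\bar x$. One speaks of *superresolution* when every function with values in $[0,1]$ and nearly the same moments is close to $\bar x$ in $L_1$. Gamboa and Gassiat [1] studied this effect by maximum entropy methods. Lewis [3, Theorem 2.2] gave a measure-theoretic treatment for $\bar x=\chi_{\{\lambda^Ta>0\}}$, where $a=(a_1,\dots,a_n)^T$ and $\lambda^Ta\neq0$ a.e. The purpose of this note is to simplify the proof of his theorem.

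Lewis uses five lemmas, built around the value function of a convex program. With $f=|\lambda^Ta|$, convergence comes from weak-star compactness. The error bound takes three steps: a duality inequality with a multiplier $\gamma$, an estimate of $\int(\gamma-f)^+$ by integration over the levels of $f$, and an optimal choice of $\gamma$. These steps remain even if the value function is removed from the exposition. Putinar [4] follows them in treating polynomial weights.

A shorter argument is standard in statistical classification, under Tsybakov's margin condition [6]; see [2, Proposition 1]. It splits the error at one level of $f$ and bounds the lower part by the measure of the sublevel set. This gives the right exponent but loses a factor $\sqrt2$, so it does not prove Lewis's theorem.

We keep the split, and replace Lewis's three steps by one observation: *of any two points, one has a value of $f$ at least as large as the other's.* Applied to the square of the error, this gives the sharp constant at once. No parameter has to be tuned, since the splitting level affects only lower-order terms.

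The observation itself is old. It is the reason that $P(X'\le X)\ge\frac12$ for independent, identically distributed random variables, and a discrete form underlies the scheduling inequalities of Queyranne [5]. We have not seen it applied to this problem. The sign identity (2.5) below is from [3], and the proof of the convergence assertion is the standard splitting argument. No result from these sources is assumed.

The following example from [3] will serve to test the constant.

*Example.* On $[0,1]$ with Lebesgue measure, take $a(s)=(1,s)^T$ and $\lambda=(1,-2)^T$, so that $\bar x=\chi_{[0,1/2)}$. For small $\varepsilon>0$, let $x_\varepsilon$ equal $1-\bar x$ on $[\frac12-\varepsilon,\frac12+\varepsilon]$ and $\bar x$ elsewhere. The $L_1$ error is $2\varepsilon$, and the moment error is $(0,-\varepsilon^2)^T$.

## 2. THE MAIN RESULT

Throughout, $(S,\rho)$ is a finite measure space. For a measurable function $f\ge0$ and $\delta>0$, write

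$$
m(\delta)=\rho\{f\le\delta\},\qquad b(\delta)=\sup_{0<u\le\delta}\frac{m(u)}{u},\qquad \beta_f=\lim_{\delta\downarrow0}b(\delta). \tag{2.1}
$$

Thus $\beta_f=\limsup_{\delta\downarrow0}m(\delta)/\delta$ is Lewis's constant. If it is finite, then so is every $b(\delta)$, because $m\le\rho(S)$. We set $b(0)=\beta_f$. Fix any norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$.

**THEOREM 2.2** (Lewis). *Let $a_1,\dots,a_n\in L_1(S)$ and $\lambda\in\mathbb R^n$ satisfy $\lambda^Ta\ne0$ a.e., and put $\bar x=\chi_{\{\lambda^Ta>0\}}$. Let $x_r\colon S\to[0,1]$ be measurable functions with $\int ax_r\to\int a\bar x$. Then $\|\bar x-x_r\|_1\to0$.*

*If in addition $\beta_{|\lambda^Ta|}$ is finite, then*

$$
\|\bar x-x_r\|_1\le K(r)\left\|\int(\bar x-x_r)a\right\|^{1/2},\qquad\text{where } K(r)\to\left(2\beta_{|\lambda^Ta|}\|\lambda\|_*\right)^{1/2}. \tag{2.3}
$$

In [3] the last relation is written with $\sim$. The two forms agree when the limit is positive, and the form above also covers the limit zero.

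We need one lemma.

**LEMMA 2.4.** *Let $f\colon S\to(0,\infty)$ and $y\colon S\to[0,1]$ be measurable, with $\beta_f$ finite. Then for every $\delta>0$,*

$$
\left(\int_{f\le\delta}y\right)^2\le2b(\delta)\int fy.
$$

*Proof.* Put $E=\{f\le\delta\}$. The left side is the integral of $y(s)y(t)$ over $E\times E$. That set is covered by its subset $\{f(t)\le f(s)\}$ and the mirror image of this subset, and by symmetry the two contribute equally. Hence, using Tonelli's theorem and $y(t)\le1$,

$$
\left(\int_Ey\right)^2\le2\int_E y(s)\,m\bigl(f(s)\bigr)\,d\rho(s)\le2b(\delta)\int fy.\qquad\blacksquare
$$

*Proof of Theorem 2.2.* Put

$$
f=|\lambda^Ta|,\qquad y_r=|\bar x-x_r|,\qquad \eta_r=\|\lambda\|_*\left\|\int(\bar x-x_r)a\right\|,
$$

so that $\eta_r\to0$. Discarding a null set, we may assume $0<f<\infty$ everywhere. The difference $\bar x-x_r$ is nonnegative where $\lambda^Ta>0$ and nonpositive elsewhere, so

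$$
\int fy_r=\int(\bar x-x_r)\lambda^Ta\le\eta_r. \tag{2.5}
$$

Since $y_r\le fy_r/\delta$ on $\{f>\delta\}$, it follows that

$$
\|\bar x-x_r\|_1\le\int_{f\le\delta}y_r+\frac{\eta_r}{\delta}\qquad\text{for every }\delta>0. \tag{2.6}
$$

The integral in (2.6) is at most $m(\delta)$, so $\limsup_r\|\bar x-x_r\|_1\le m(\delta)$. As $\delta\downarrow0$ the sets $\{f\le\delta\}$ decrease to the empty set, so $m(\delta)\to0$. This proves the first assertion.

If $\beta_f$ is finite, the lemma and (2.5) bound the same integral by $(2b(\delta)\eta_r)^{1/2}$. Taking $\delta=\eta_r^{1/4}$ in (2.6) gives (2.3) with

$$
K(r)=\|\lambda\|_*^{1/2}\left[\bigl(2b(\eta_r^{1/4})\bigr)^{1/2}+\eta_r^{1/4}\right]\longrightarrow\bigl(2\beta_f\|\lambda\|_*\bigr)^{1/2}.
$$

(If $\eta_r=0$, then $y_r=0$ a.e. by (2.5), and the inequality is trivial.) ∎

The exponent $\frac14$ is only a convenience: any exponent strictly between $0$ and $\frac12$ gives the same limit. The function $K$ is explicit and depends on $x_r$ only through the size of the moment error.

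*Remark.* Using more than two points handles other rates of growth of $m$. Keep $\bar x$ and $f=|\lambda^Ta|>0$ as above. Suppose that $m(u)\le Cu^{1/k}$ for $0<u<\delta$, where $k$ is a positive integer. Let $x\colon S\to[0,1]$ be measurable with $\|\bar x-x\|_1\le C\delta^{1/k}$, and put $y=|\bar x-x|$.

Then $\int_{f\le u}y\le Cu^{1/k}$ for every $u>0$, by the first assumption if $u<\delta$ and by the second otherwise. Among any $k+1$ points, one has the largest value of $f$. Symmetry and the identity in (2.5) therefore give

$$
\|\bar x-x\|_1^{k+1}\le(k+1)\int y(s)\left(\int_{f\le f(s)}y\right)^{k}d\rho(s)\le(k+1)C^k\int(\bar x-x)\lambda^Ta.
$$

This is the implication by which Putinar passes from his volume estimate [4, Corollary 3.2] to his main result [4, Theorem 4.1], with the same constant and the same radius.

*Example.* In the example of Section 1 we have $f(s)=|1-2s|$, so $m(u)=\min\{u,1\}$ and $b\equiv1$. With the $\ell_1$ norm on $\mathbb R^2$, we have $\|\lambda\|_*=2$, and the quantity $\eta$ corresponding to $x_\varepsilon$ is $2\varepsilon^2$. Hence

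$$
\|\bar x-x_\varepsilon\|_1=2\varepsilon=(2\beta_f\eta)^{1/2},
$$

and the constant in (2.3) is attained, as noted in [3]. By contrast, bounding the integral in (2.6) by $m(\delta)$ gives at best

$$
\min_{\delta>0}\left(\delta+\frac{2\varepsilon^2}{\delta}\right)=2\sqrt2\,\varepsilon
$$

for small $\varepsilon$. Lemma 2.4 recovers exactly the factor that the splitting argument loses.
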